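# A Telescoping Proof for Expansion Channel and Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Si, Koyluoglu, Appaiah and Vishwanath on expansion coding over the additive exponential noise (AEN) channel. Let $0<\epsilon<1$, let the SNR be at least $1/\epsilon$, and let the binary levels in use cover the range from $\epsilon$ times the noise mean to $1/\epsilon$ times the allowed input mean. With input digits distributed as those of an exponential variable of that mean, the gap to capacity is at most $4\epsilon$ nats when carries are decoded, and below $10$ nats when they are treated as noise. The original bounds are $5\epsilon$ and $19$ nats. The proof uses two facts: the digit entropies of an exponential variable telescope, and taking expectations in binary addition bounds the carries. Telescoping also proves the companion theorem on exponential sources with one-sided distortion. Under its original assumptions, the gap to the rate distortion function is below $1.76$ nats, in place of $5$.

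## I. Introduction

### A. Background

The binary digits of an exponential random variable are independent [1]. Expansion coding [2]–[4] uses this property to split an analog coding problem into binary problems, one for each digit position, or level. Codes designed for discrete alphabets, such as polar codes [5], can then be applied level by level.

Si, Koyluoglu, Appaiah and Vishwanath [4] determined how little is lost in this reduction. Their main result [4, Theorem 7] concerns the AEN channel at high SNR with sufficiently many levels. The gap to capacity vanishes if the receiver decodes the carries between levels, and stays bounded if it treats them as noise. A companion result [4, Theorem 11] gives a bounded gap for lossy compression of an exponential source. Both theorems are inequalities for explicit sums of binary entropies.

### B. Contributions and Organization

This paper reproves both theorems, with the same schemes, parameters and assumptions. The channel coding proof has two ingredients.

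- The entropy of a digit equals $G(t)-G(2t)$ for an elementary function $G$. Hence the total entropy of the levels in use depends only on the two end points.
- Noise cannot lower the mean of an input digit whose mean is at most $1/2$. Hence the expected value of a carry is at most the mean of the noise.

These replace the tail estimates, the shift of levels and the carry induction of [4]. All constants improve as a by-product. Moreover, the shift argument as written needs $\log_2\mathrm{SNR}$ to be an integer, whereas the present proof covers every SNR allowed by the theorem. No lemma of [4] is assumed.

Section II describes the earlier proofs and what is taken from them. Sections III and IV treat channel coding and source coding, and Section V concludes. Appendices A–C contain the entire proof of the main theorem, and Appendices D and E that of its companion.

## II. Related Work

Expansion coding for the AEN channel was introduced by Koyluoglu, Appaiah, Si and Vishwanath [2]. Their analysis views the input digit probabilities as a shifted copy of the noise digit probabilities. Common terms are cancelled, and the remaining ones are bounded by two tail estimates for the digit entropy. The proof in [4] follows this route for decoded carries. For carries treated as noise, it adds an induction on the carry probabilities with a strengthened hypothesis, a second pair of entropy estimates, and a levelwise comparison of the two rates [4, Appendices B–D]. We know of no other proof of the full theorem. The scheme has also been applied to fading channels [6], and a related decomposition with carries has been developed for optical intensity channels [7].

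We keep the first step of [2], [4], which bounds the entropy of an output digit below by that of the input digit. Our carry bound is the summed form of the inequality $c_{l+1}\le(c_l+q_l)/2$, which occurs inside the induction of [4, Appendix C]. Here it is read off from the rule of addition. In source coding, we keep from [3], [4] the separation of the rate into an entropy difference and a correction, as well as the comparison of the two schemes. The correction, estimated there in two cases, is shown here to telescope.

The identity behind the telescoping is classical. It is the entropy form of Euler's product $\prod_{j\ge0}(1+x^{2^j})=(1-x)^{-1}$, that is, of the digit independence studied by Marsaglia [1]. It is also familiar from the relation between Fermi–Dirac and Bose–Einstein statistics, and the same independence underlies bit-plane coding of Laplacian sources [8]. Euler's product is used in [2], [4] to compute a moment generating function. Our observation is that it also evaluates the sums in the capacity gap.

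## III. Expansion Channel Coding

### A. Intuition

An exponential variable with mean $E$, rounded down to a multiple of a small step $\delta$, has entropy close to $\ln(eE/\delta)$. By independence, this is the sum of the entropies of its digits. Subtracting this quantity for the noise from that for the input leaves $\ln\mathrm{SNR}$, which is nearly the capacity. Undecoded carries spread the noise to higher levels, but with geometrically decreasing probability, so they add only a bounded amount of entropy.

### B. AEN Channel Coding Problem Setup

The channel is $\mathsf Y=\mathsf X+\mathsf Z$, where $\mathsf Z$ is exponential with mean $E_{\mathsf Z}$ and independent of the input. The input is non-negative, with mean at most $E_{\mathsf X}$. Writing $\mathrm{SNR}\triangleq E_{\mathsf X}/E_{\mathsf Z}$, the capacity is [9]
$$
C_{\mathrm{AEN}}=\ln(1+\mathrm{SNR}).\tag{1}
$$

All rates are in nats. Thus the gap of $5\epsilon\log e$ bits in [4] is written here as $5\epsilon$. The binary entropy function is $H(\cdot)$, and $x\otimes y\triangleq x(1-y)+y(1-x)$.

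The levels in use are the integers $l$ with $-L_1\le l\le L_2$, and $\sum_l$ denotes a sum over them. We set
$$
\delta\triangleq2^{-L_1},\qquad M\triangleq2^{L_2+1}.\tag{2}
$$

### C. Binary Expansion of Exponential Distribution

For $t>0$, define
$$
\beta(t)\triangleq\frac1{1+e^t},\qquad
\mu(t)\triangleq\frac t{e^t-1},\qquad
G(t)\triangleq\mu(t)-\ln(1-e^{-t}).\tag{3}
$$
Here $G(t)$ is the entropy of the geometric distribution $(1-e^{-t})e^{-kt}$, $k\ge0$.

Let $\mathsf B$ be exponential with mean $E$. The variable $\lfloor\mathsf B/\delta\rfloor \bmod (M/\delta)$ takes the value $k$ with probability proportional to $e^{-k\delta/E}$, and this weight factors over the binary digits of $k$. So the digits of $\mathsf B$ at the levels in use are independent, and the digit of weight $2^l$ equals $1$ with probability $\beta(2^l/E)$. The following lemma sums their means and entropies.

**Lemma 1.** *For any $E>0$ and any integers $-L_1\le L_2$,*
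$$
\sum_l2^l\beta(2^l/E)<E,\tag{4}
$$
$$
\sum_lH\big(\beta(2^l/E)\big)=G(\delta/E)-G(M/E).\tag{5}
$$
*Moreover, for all $t>0$,*
$$
|G(t)-\ln(e/t)|\le t,\qquad 0\le G(t)\le 2/t.\tag{6}
$$

*Proof:* See Appendix A. ∎

### D. Expansion Coding for AEN Channel

The input in [4] is $\mathsf X=\sum_l2^l\mathsf X_l$ with independent Bernoulli digits. The input digits and the noise digits $\mathsf Z_l$ have parameters
$$
p_l\triangleq\beta(2^l/E_{\mathsf X}),\qquad q_l\triangleq\beta(2^l/E_{\mathsf Z}),\tag{7}
$$
respectively. Both are less than $1/2$, and the input constraint holds by (4).

Since $\mathsf X$ is a multiple of $\delta$, no carry enters the lowest level. The output digits $\mathsf Y_l$ and the carries $\mathsf C_l$ are therefore the bits determined by
$$
\mathsf X_l+\mathsf Z_l+\mathsf C_l=\mathsf Y_l+2\mathsf C_{l+1},\qquad \mathsf C_{-L_1}=0.\tag{8}
$$
The carry $\mathsf C_l$ depends only on lower levels, so $\mathsf X_l$, $\mathsf Z_l$ and $\mathsf C_l$ are independent. In particular, $c_l\triangleq\Pr\{\mathsf C_l=1\}$ satisfies $c_{l+1}=p_lq_l+c_l(p_l\otimes q_l)$, which is the recursion defining $c_l$ in [4].

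*1) Considering carries as noise:* Level $l$ is a binary symmetric channel with crossover probability $\tilde q_l\triangleq q_l\otimes c_l$. The mutual informations of the levels add up to
$$
\hat R_1\triangleq\sum_l\big[H(p_l\otimes\tilde q_l)-H(\tilde q_l)\big].\tag{9}
$$

*2) Decoding carries:* A receiver that has decoded the lower levels knows $\mathsf C_l$ and removes it. The crossover probability becomes $q_l$, which gives
$$
\hat R_2\triangleq\sum_l\big[H(p_l\otimes q_l)-H(q_l)\big].\tag{10}
$$

These are the two rates estimated in [4, Theorem 7]. Since $p\otimes x=p+x(1-2p)$, we have
$$
p\le p\otimes x\le1-p\qquad\text{for }0\le p\le\tfrac12,\ 0\le x\le1.\tag{11}
$$
Thus noise lowers neither the entropy nor the mean of an input digit. The statement about means controls the carries.

**Lemma 2.** *At every level in use, $\tilde q_l\le E_{\mathsf Z}/2^l$.*

*Proof:* See Appendix B. ∎

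The main result follows from these two lemmas.

**Theorem 3.** *Let $0<\epsilon<1$, and suppose that*

- $L_1\ge-\log_2\epsilon-\log_2E_{\mathsf Z}$;
- $L_2\ge-\log_2\epsilon+\log_2E_{\mathsf X}$;
- $\mathrm{SNR}\ge1/\epsilon$.

*Then, with $p_l$ as in (7),*

1. *considering carries as noise, $\hat R_1\ge C_{\mathrm{AEN}}-7-3\epsilon>C_{\mathrm{AEN}}-10$;*
2. *decoding carries, $\hat R_2\ge C_{\mathrm{AEN}}-4\epsilon$.*

*Proof:* Each rate is at least the total entropy of the input digits minus that of the relevant noise digits. Lemma 1 evaluates these totals for $p_l$ and $q_l$, and Lemma 2 bounds the total for $\tilde q_l$. The calculation is given in Appendix C. ∎

### E. Generalization

Expansions in larger bases are studied numerically in [4, Section III-F]. For decoded carries, the same proof applies.

**Corollary 4.** *Let $r\ge2$ be an integer, and let $\mathsf X_l$, $\mathsf Z_l$ be the base-$r$ digits of independent exponential variables with means $E_{\mathsf X}$, $E_{\mathsf Z}$. Under the assumptions of Theorem 3, with $\log_r$ in place of $\log_2$,*
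$$
\sum_l I\big(\mathsf X_l;(\mathsf X_l+\mathsf Z_l)\bmod r\big)\ge C_{\mathrm{AEN}}-4\epsilon .
$$

*Proof:* Let $\mathsf B$ be exponential with mean $E$, and put $t=r^l/E$. Then $\mathsf N=\lfloor\mathsf B/r^l\rfloor$ is geometric with entropy $G(t)$. Since $e^{-(rj+s)t}=e^{-jrt}e^{-st}$, the digit $\mathsf N\bmod r$ is independent of $\lfloor\mathsf N/r\rfloor$, which has entropy $G(rt)$. So the digit has entropy $G(t)-G(rt)$. The digit entropies therefore sum to the right side of (5), with $\delta=r^{-L_1}$ and $M=r^{L_2+1}$. Adding an independent digit modulo $r$ does not lower entropy, so (18), (20) and (21) of Appendix C give the claim. ∎

## IV. Expansion Source Coding

### A. Intuition

In compression, the reconstruction error plays the role of the noise. The rate at a level is the entropy of the source digit minus that of the error digit, plus a correction. The entropy differences are summed by Lemma 1. The correction is at most the drop in error probability from one level to the next, so it telescopes too.

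### B. Exponential Source Coding Problem Setup

The source is i.i.d. exponential with mean $1/\lambda$. Reproducing $x$ by $\tilde x$ costs $x-\tilde x$ if $\tilde x\le x$, and has infinite cost otherwise. The rate distortion function is [9]
$$
R(D)=\max\{0,-\ln(\lambda D)\}.\tag{12}
$$

### C. Expansion Coding for Exponential Source

Fix $0<D\le1/\lambda$. In this section and in Appendices D and E, the source and distortion parameters are
$$
p_l\triangleq\beta(\lambda2^l),\qquad d_l\triangleq\beta(2^l/D),\qquad l\in\mathbb Z,\tag{13}
$$
as in [4]. They satisfy $0<d_l\le p_l<1/2$. The theorem concerns the following two rate distortion pairs from [4, Theorems 9 and 10].

*1) Coding with one-sided distortion:* With a Z-channel as the test channel at each level, the rate is
$$
R_1\triangleq\sum_lR_{\mathrm Z,l},\qquad
R_{\mathrm Z,l}\triangleq H(p_l)-(1-p_l+d_l)H\Big(\frac{d_l}{1-p_l+d_l}\Big),\tag{14}
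$$
and the distortion, including allowances for the unused levels, is
$$
D_1\triangleq\sum_l2^ld_l+2^{1-L_2}/\lambda^2+2^{-L_1-1}.\tag{15}
$$

*2) Successive encoding and decoding:* A symmetric test channel is used once some higher digit has been reproduced incorrectly. With $\alpha_l\triangleq\prod_{k=l+1}^{L_2}(1-d_k)$, the distortion is $D_2\triangleq D_1$ and the rate is
$$
R_2\triangleq\sum_l\big[\alpha_lR_{\mathrm Z,l}+(1-\alpha_l)R_{\mathrm X,l}\big],\qquad
R_{\mathrm X,l}\triangleq H(p_l)-H\Big(\frac{d_l}{1-2p_l+2d_l}\Big).\tag{16}
$$

**Lemma 5.** *With the parameters (13), every level satisfies*
$$
R_{\mathrm X,l}\le R_{\mathrm Z,l}\le H(p_l)-H(d_l)+d_l-d_{l+1}.
$$

*Proof:* See Appendix D. ∎

**Theorem 6.** *Let $0<D\le1/\lambda$, and suppose that*

- $L_1\ge-\log_2D$;
- $L_2\ge-\log_2(\lambda^2D)$.

*Then, with $d_l$ as in (13),*
$$
R_i-R(D_i)\le\tfrac12+\ln\tfrac72<1.76,\qquad i=1,2.
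$$

*Proof:* See Appendix E. ∎

**Remark 7.** Theorem 11 of [4] states a gap of $5$ nats, while its proof arrives at $5.5$. Theorem 6 implies the stated value. The end point $D=0$ listed there is vacuous, since no finite $L_1$ meets the assumptions.

## V. Conclusion

The capacity gap of expansion coding over the AEN channel at high SNR follows from one telescoping identity and one expectation of the addition rule. The identity evaluates the total digit entropy for any mean and any range of levels, and the expectation bounds every carry by the noise mean. A second telescoping sum gives the rate distortion gap for exponential sources. The schemes are those of [2]–[4], and we have not tried to optimize the constants.

## Appendix A: Proof of Lemma 1

The factorization $e^{2t}-1=(e^t-1)(e^t+1)$ gives
$$
t\beta(t)=\mu(t)-\mu(2t),\qquad
\ln(1+e^{-t})=\ln(1-e^{-2t})-\ln(1-e^{-t}).\tag{17}
$$
Adding the two identities,
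$$
H(\beta(t))=t\beta(t)+\ln(1+e^{-t})=G(t)-G(2t).
$$
Summing this over $t=2^l/E$ proves (5). Summing the first identity in (17) proves (4), because $0<\mu\le1$.

For (6), write $\mu=\mu(t)$ and note that $t+\mu=t/(1-e^{-t})\ge1$. Hence $1-t\le\mu\le1$ and $0\le\ln(t+\mu)\le t$, so that
$$
G(t)+\ln t=\mu+\ln(t+\mu)\in[1-t,\,1+t].
$$
Finally, $\ln(1+x)\le x$ and $e^t-1\ge t+t^2/2$ give
$$
0\le G(t)=\mu+\ln\Big(1+\frac\mu t\Big)\le\frac{t+1}{e^t-1}\le\frac2t.\qquad∎
$$

## Appendix B: Proof of Lemma 2

Multiply (8) at level $k$ by $2^k$, sum over $-L_1\le k<l$, and take expectations. Since $\mathbb E[\mathsf Y_k]=p_k\otimes\tilde q_k\ge p_k$ by (11), we obtain
$$
2^lc_l=\sum_{k=-L_1}^{l-1}2^k\big(p_k+q_k-\mathbb E[\mathsf Y_k]\big)\le\sum_{k=-L_1}^{l-1}2^kq_k.
$$
Therefore, by (4),
$$
2^l\tilde q_l\le2^l(c_l+q_l)\le\sum_{k=-L_1}^{l}2^kq_k\le E_{\mathsf Z}.\qquad∎
$$

## Appendix C: Proof of Theorem 3

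The assumptions give
$$
\delta\le\epsilon E_{\mathsf Z}\le\epsilon E_{\mathsf X},\qquad
M\ge\frac{2E_{\mathsf X}}{\epsilon},\qquad
C_{\mathrm{AEN}}-\ln\mathrm{SNR}\le\frac1{\mathrm{SNR}}\le\epsilon.\tag{18}
$$
By (11), $H(p_l\otimes x)\ge H(p_l)$ for all $x\in[0,1]$, so
$$
\hat R_1\ge\sum_lH(p_l)-\sum_lH(\tilde q_l),\qquad
\hat R_2\ge\sum_lH(p_l)-\sum_lH(q_l).\tag{19}
$$

From (5), (6) and (18),
$$
\sum_lH(p_l)=G(\delta/E_{\mathsf X})-G(M/E_{\mathsf X})\ge\ln\frac{eE_{\mathsf X}}\delta-2\epsilon,\tag{20}
$$
$$
\sum_lH(q_l)\le G(\delta/E_{\mathsf Z})\le\ln\frac{eE_{\mathsf Z}}\delta+\epsilon.\tag{21}
$$
Subtracting, $\hat R_2\ge\ln\mathrm{SNR}-3\epsilon\ge C_{\mathrm{AEN}}-4\epsilon$.

For $\hat R_1$, we use $H(x)\le x\ln(1/x)+x\le2\sqrt x$ for $0<x<1$. These two inequalities follow from $\ln y\le y-1$ at $y=1/(1-x)$ and at $y=1/\sqrt x$. Then
$$
\begin{aligned}
\sum_lH(\tilde q_l)
&\overset{(a)}{\le}\sum_{l:\,2^l\le E_{\mathsf Z}}\ln2+\sum_{l:\,2^l>E_{\mathsf Z}}2\sqrt{E_{\mathsf Z}/2^l}\\
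&\overset{(b)}{\le}\ln\frac{2E_{\mathsf Z}}\delta+\frac2{1-2^{-1/2}}
\;<\;\ln\frac{eE_{\mathsf Z}}\delta+7,
\end{aligned}
$$
where

- $(a)$ uses $H\le\ln2$ in the first sum and Lemma 2 in the second;
- $(b)$ holds because the first sum has at most $1+\log_2(E_{\mathsf Z}/\delta)$ terms, and the second is geometric with ratio $2^{-1/2}$ and first term below $2$.

Subtracting this from (20), $\hat R_1\ge\ln\mathrm{SNR}-7-2\epsilon\ge C_{\mathrm{AEN}}-7-3\epsilon$. ∎

## Appendix D: Proof of Lemma 5

Write $p=p_l$, $d=d_l$ and $u=p-d\ge0$. Since $p<1/2$, we have $d/(1-u)\le d/(1-2u)\le1/2$. Hence $H\big(d/(1-2u)\big)\ge(1-u)H\big(d/(1-u)\big)$, which is the first inequality.

For the second, let $f(x)\triangleq(1-x)\ln(1-x)$. Expanding the entropies in (14),
$$
\begin{aligned}
R_{\mathrm Z,l}-H(p)+H(d)
&=f(u+d)-f(u)-f(d)\\
&\overset{(a)}{=}\int_0^u\!\!\int_0^d\frac{\mathrm dy\,\mathrm dx}{1-x-y}\\
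&\overset{(b)}{\le}2ud\le d-2d^2\\
&\overset{(c)}{\le}d_l-d_{l+1},
\end{aligned}
$$
where

- $(a)$ uses $f(0)=0$ and $f''(x)=1/(1-x)$;
- $(b)$ uses $u+d\le1/2$, for both inequalities on that line;
- $(c)$ is $\beta(2t)\le2\beta(t)^2$ at $t=2^l/D$, which restates $(1+e^t)^2\le2(1+e^{2t})$. ∎

## Appendix E: Proof of Theorem 6

The differences $H(p_l)-H(d_l)$ are non-negative for all $l\in\mathbb Z$, so their sum can only grow when levels are added. By (5) and (6),
$$
\sum_l\big[H(p_l)-H(d_l)\big]
\le\lim_{\delta\to0,\;M\to\infty}\big[G(\lambda\delta)-G(\delta/D)-G(\lambda M)+G(M/D)\big]
=-\ln(\lambda D).
$$
Also, $\sum_l(d_l-d_{l+1})\le d_{-L_1}<1/2$. Since $0\le\alpha_l\le1$, Lemma 5 yields
$$
R_2\le R_1\le-\ln(\lambda D)+\tfrac12.
$$

By (4) and the assumptions on $L_1$ and $L_2$, the three terms of (15) are at most $D$, $2D$ and $D/2$. Thus $D_1=D_2\le7D/2$, and (12) gives
$$
R(D_i)\ge-\ln(\lambda D)-\ln\tfrac72,\qquad i=1,2.
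$$
Subtracting this from the bound on $R_i$ proves the theorem. ∎
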